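# Descent is inevitable for Column Subset Selection and the Nyström method

Claude

*Autonomous unpublished manuscript*

## Abstract

The best $k$ columns of a matrix have squared error within a factor $k+1$ of the best rank $k$ approximation, and this is tight for each fixed $k$. Dereziński, Khanna and Mahoney improved the bound under spectral assumptions and showed that the optimal factor, as a function of $k$, can rise and fall many times. We prove that it *must* fall, with no assumption on the matrix. Over any $L$ consecutive ranks, the optimal factor beats $k+1$ in geometric mean by a ratio that tends to infinity with $L$. Thus every peak has bounded width, and the geometric mean of the factor over the first $N$ ranks is $o(N)$. The expected error of volume sampling does not have this property, and we give a randomized polynomial time algorithm that does. The gain we prove grows slowly, as a power of $\log\log L$. A Walsh–Hadamard construction shows that it cannot exceed $\sqrt L$.

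## 1 Introduction

In the Column Subset Selection Problem (CSSP), a matrix is approximated by projecting it onto a few of its own columns. Throughout, matrices are real, $\|\cdot\|$ is the Frobenius norm, and $c,C$ denote positive absolute constants.

**Definition 1 (CSSP).** For $A\in\mathbb R^{m\times n}$ and $S\subseteq[n]$, let $A/S$ be the residual of $A$ after projecting out the columns indexed by $S$. Put
$$\mathrm{Er}_A(S)=\|A/S\|^2,\qquad \mathrm{Er}^*_k=\min_{|S|=k}\mathrm{Er}_A(S).$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A^\top A$. The best rank $k$ approximation has error $\mathrm{OPT}_k=\sum_{i>k}\lambda_i$. For $k<\operatorname{rank}A$, Deshpande, Rademacher, Vempala and Wang [DRVW] proved that
$$\rho_k:=\mathrm{Er}^*_k/\mathrm{OPT}_k\le k+1,\tag{1}$$
and that the bound is sharp for each $k$. Their proof uses volume sampling, also known as a $k$-DPP.

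Dereziński, Khanna and Mahoney [DKM] studied the whole curve $k\mapsto\rho_k$ of a single matrix. They showed that it is low where the spectrum decays slowly, and they built matrices for which it nearly attains (1) at many widely spaced ranks. When the spectrum decays exponentially at a fixed rate, or faster, their bounds are linear in $k$ throughout. This leaves a basic question open. Can one matrix be a worst case, up to a constant, at every rank? We show that it cannot, even on a long enough window of constant length.

**Contributions.**

1. *An upper bound for all matrices.* The bound (1) is loose by an unbounded factor on every long window of ranks (Theorem 1). The rate improves under exponential spectral decay (Theorem 2).
2. *An algorithm.* Subsets attaining the improvement can be found in randomized polynomial time (Theorem 3).
3. *A lower bound at every rank.* There are $n\times n$ matrices whose factors $\rho_k$ have geometric mean nearly $\sqrt n$ (Theorem 4).

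### 1.1 Main results

**Definition 2 (Height).** The *height* of rank $k$ is $h_k=\rho_k/(k+1)\in(0,1]$. A *window* is a set of consecutive integers in $[0,\operatorname{rank}A)$.

**Theorem 1 (Descent Theorem).** For every matrix $A$ and every window $I$ of length $L\ge3$,
$$\Big(\prod_{k\in I}h_k\Big)^{1/L}\le\frac{C}{(\log\log L)^{c}}.$$

The bound does not depend on the dimensions, the spectrum or the position of the window. Taking $I=\{0,\dots,N-1\}$ shows that $\rho_0,\dots,\rho_{N-1}$ have geometric mean $o(N)$. Taking short windows gives a converse to the multiple-descent construction of [DKM]: distant peaks are always separated by a valley.

**Corollary 1 (Peaks are narrow).** Let $0<\epsilon\le\frac12$. For every matrix, every window of length at least $\exp(\exp(\epsilon^{-C}))$ contains a rank $k$ with $\rho_k\le\epsilon(k+1)$.

These statements cannot be obtained by estimating the expected error of a $k$-DPP more carefully. If $\lambda_i=t^i$ and $t\to0$, its expected factor tends to $k+1$ at every rank, whatever the singular vectors are.

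**Theorem 2 (Exponential decay).** Suppose that $\mathrm{OPT}_{k+\tau}\le\mathrm{OPT}_k/2$ for all $k$, where $\tau\geq 1$ is an integer. Then every window $I$ of length $L\ge3$ satisfies
$$\Big(\prod_{k\in I}h_k\Big)^{1/L}\le2\exp\Big(-\frac c\tau(\log\log L)^{1/94}\Big).$$

This covers the class $c_1(1-\delta)^i\le\lambda_i\le c_2(1-\delta)^i$, for which [DKM] obtain the factor $O(\frac{c_2}{c_1}(1+\delta k))$. By (3) below, the expected factor of a $k$-DPP on this class is at least $e^{-2c_2/(c_1\delta)}(k+1)$ at every rank. For fixed $\delta$ and $c_2/c_1$, linear growth is therefore the truth for volume sampling, while optimal subsets do better in geometric mean on every such matrix.

**Theorem 3 (Algorithm).** Given $A$ and $I$, a randomized algorithm finds sets $S_k$ of size $k$, for $k\in I$, that satisfy Theorem 1 with $\mathrm{Er}_A(S_k)$ in place of $\mathrm{Er}^*_k$. In exact arithmetic, it uses an expected polynomial number of arithmetic operations and singular value decompositions.

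Our last result limits how far Theorem 1 can be improved. Let $s(k)$ be the number of ones in the binary expansion of $k$.

**Theorem 4 (Lower bound).** For $n=2^p$ and $\delta\in(0,1)$, there is an invertible $A\in\mathbb R^{n\times n}$ with
$$\rho_k\ge(1-\delta)2^{s(k)}\qquad\text{for all }0\le k<n.$$
In particular, the heights of the last $L=2^q\le n$ ranks have geometric mean at least $(1-\delta)L^{-1/2}$.

This matrix has at least $\binom pr$ ranks of height at least $(1-\delta)2^{-r}$. The lower bound of [DKM] certifies only $O(\log n)$ ranks of any fixed positive height.

### 1.2 The Nyström method

If $K=A^\top A$, then $\mathrm{Er}_A(S)$ is the trace norm error of the Nyström approximation of $K$ with landmarks $S$. Likewise, $\mathrm{OPT}_k$ is the smallest trace norm error at rank $k$. All four theorems therefore apply to positive semidefinite matrices. In particular, Corollary 1 holds for every kernel, bandwidth and finite dataset.

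## 2 Upper bounds

The proof rests on a dichotomy. If the columns are spread out in the leading singular subspace, we can beat (1) at that rank. If they are clustered, selecting them first helps the higher ranks on average. We then pass to a smaller window and repeat.

Let $R$ be a matrix, and let $e_k$ be the elementary symmetric polynomials of the eigenvalues $\lambda_i$ of $R^\top R$. For $k<\operatorname{rank}R$, define
$$r_k=\frac{e_{k+1}}{e_k},\qquad f_k=(k+1)r_k,\qquad \Delta_k=\log\frac{e_k}{\lambda_1\cdots\lambda_k}.$$
Put $r_k=0$ for larger $k$. The expected error of a $k$-DPP is $f_k$, and by [DRVW, GS],
$$\mathrm{Er}^*_{k+s}\le f_{k+s}\le\frac{k+s+1}{s+1}\,\mathrm{OPT}_k\qquad(s\ge0).\tag{2}$$
For $k\geq1$ we also have
$$e^{-\Delta_k}\mathrm{OPT}_k\le r_k\le \mathrm{OPT}_k,\qquad \Delta_k\le\sum_{i\le k}\frac{\lambda_k}{\lambda_i}+\sum_{i>k}\frac{\lambda_i}{\lambda_k}.\tag{3}$$
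These follow from (2) and the inequalities $e_{k+1}\ge\lambda_1\cdots\lambda_k\mathrm{OPT}_k$ and $e_k\lambda_k^{-k}\le\prod_i(1+\lambda_i/\lambda_k)$.

Let $P$ be an orthogonal projector of rank $d\geq1$ on $\mathbb R^n$. Call $U\subseteq[n]$ *admissible* if $P_{UU}$ is invertible, and put
$$P^U=P-P_{:U}P_{UU}^{-1}P_{U:}.$$
This projects onto the vectors in the range of $P$ that vanish on $U$. *Random pivoting* [CK] draws $x$ with probability $\pi_x=P_{xx}/d$, replaces $P$ by $P^{\{x\}}$, and repeats.

**Definition 3 (Clustering).** For $\pi_x>0$, let $g_x=P_{:x}/\sqrt{P_{xx}}$, a unit vector, and let $\omega_{xx'}=\langle g_x,g_{x'}\rangle$. The *clustering* of $P$ is
$$\theta(P)=d\;\mathbb E\,\omega_{xx'}^4,\qquad x,x'\sim\pi\text{ independent}.$$

Since $\mathbb E\,g_xg_x^\top=P/d$, we have $\mathbb E_{x'}\,\omega_{xx'}^2=1/d$ for each $x$. Hence $1/d\le\theta(P)\le1$.

In the next two lemmas, $P$ projects onto the top $a$ right singular vectors of $R$. The set $S$ consists of $a$ random pivots for $P$, and $U$ consists of the first $a-d$ of them, where $1\le d\le a<\operatorname{rank}R$.

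**Lemma 1 (Peaks are clustered).** For every integer $j\ge1$ and every $G\ge2$, there is a number $\theta_0$ with $G^{-Cj^{18}}\le\theta_0\le1/(jG)$ and the following property. If
$$\mathrm{OPT}_{a+j}(R)\le\frac{\mathrm{OPT}_a(R)}{G^2}\quad\text{and}\quad\mathrm{Er}^*_a(R)>\frac{40(a+1)}{G}\mathrm{OPT}_a(R),$$
then $\Pr(\theta(P^U)>\theta_0)\ge3/4$.

**Lemma 2 (Clustering helps the higher ranks).** Let $a<b\le\operatorname{rank}R$ and $8/\theta_0\le d\le b-a$. If $\Pr(\theta(P^U)\ge\theta_0)\ge1/2$, then
$$\mathbb E\sum_{k=a}^{b-1}\log\frac{f_{k-a}(R/S)}{f_k(R)}\le\Delta_a-2^{-15}\theta_0^6\,d+\frac{d^2}{b-a}.$$

To apply these lemmas to residual matrices, we must recover spectral decay from the ratios $r_k$.

**Lemma 3.** Let $J\ge1$ be an integer and $M=80J^2$. Call $k$ *regular* if $J\le k<\operatorname{rank}R$ and $r_{k-J}\ge2r_k\ge4r_{k+J}$.

1. If $k$ is regular, then $\mathrm{OPT}_{k+M}\le Mr_k$.
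2. If $a-M-1$ and $a+M$ are regular, then $\Delta_a\le3M^2$.

The lemmas are proved in Appendices C–E. They combine into the following statement.

**Proposition 1.** Let $I$ be a window of length $L\ge3$ for $A$. For $k\in I$, let $0<E_k\le\mathrm{Er}^*_k$ and put $u_k=\log((k+1)\mathrm{OPT}_k/E_k)\geq0$. Let $\Lambda\ge1$, and let $J\ge\Lambda$ be an integer. Suppose that the average of $u_k$ over $I$ is at most $\Lambda/2$, and that
$$E_{k+J}\le\tfrac12e^{-100\Lambda}E_k\quad\text{whenever }k\ge J,\ \ k,k+J\in I,\ \ u_k\le100\Lambda.\tag{4}$$
Then $\log\log L\le CJ^{94}$.

*Proof.* Set
$$M=80J^2,\quad G=41e^{100\Lambda+3M^2},\quad N=2\lceil\log_2(MG^2)\rceil,\quad j=NJ+M.$$
Take $\theta_0$ from Lemma 1 and put $\gamma=2^{-36}\theta_0^{12}$. Since $\log G=O(J^4)$ and $j=O(J^5)$, we have $\log(1/\gamma)=O(J^{94})$.

A *state* is a linearly independent set $V$ of columns together with a window $I'\subseteq I$ satisfying $\min I'\ge|V|$. Its *cost* is the average over $I'$ of
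$$w_k=u_k+\log\frac{f_{k-|V|}(A/V)}{E_k}.$$
Both terms are nonnegative, because $f_{k-|V|}(A/V)\ge\mathrm{Er}^*_k(A)\ge E_k$. By (2), the state $(\emptyset,I)$ has $w_k\le2u_k$, so its cost is at most $\Lambda$.

We claim that any state of cost at most $\Lambda$ and length $\ell=|I'|\ge\gamma^{-2}$ can be replaced by one of length at least $\ell/4$ whose cost is smaller by at least $\gamma$. There can be at most $\Lambda/\gamma$ such replacements. The claim thus gives $L\le4^{\Lambda/\gamma}\gamma^{-2}$, which proves the proposition.

Put $R=A/V$, and shift the indices of $E_k,u_k,w_k$ and $I'$ down by $|V|$. Write $I'=[b-\ell,b)$. From now on, $f_k,r_k,\Delta_k$ and $\mathrm{OPT}_k$ refer to $R$.

*Choosing a rank.* Call $k\in I'$ *light* if $w_k\le100\Lambda$. At most $\ell/100$ ranks are not light. If $k\ge J$ and both $k$ and $k+J$ are light, then (4) gives
$$f_{k+J}\le e^{100\Lambda}E_{k+J}\le E_k/2\le f_k/2,$$
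and hence $r_{k+J}\le r_k/2$.

At least $\ell/2-1$ integers $a$ split $I'$ into two parts of length at least $\ell/4$. Choose one such that:

- $a$ is light, and $k-J,k,k+J$ are light for each $k\in\{a-M-1,\ a+M,\ a+NJ\}$;
- for at least $N/2$ values $0\le i<N$, both $a+iJ$ and $a+(i+1)J$ are light.

All these indices lie in $I'$ and exceed $J$, since $\ell\ge\gamma^{-2}$. The first condition excludes at most $10\ell/100$ values of $a$. By double counting, the second excludes at most $4\ell/100$. So a choice exists.

Lemma 3 and (3) now give $\Delta_a\le3M^2$ and
$$\mathrm{OPT}_{a+j}\le Mr_{a+NJ}\le M2^{-N/2}r_a\le\mathrm{OPT}_a/G^2.$$
Since $a$ is light, they also give
$$\mathrm{Er}^*_a(R)\ge E_a\ge e^{-100\Lambda}f_a\ge\frac{41(a+1)}G\mathrm{OPT}_a.\tag{5}$$

*Lowering the cost.* Apply Lemmas 1 and 2 with $d=\lfloor\sqrt\gamma\,\ell\rfloor$, which lies in $[8/\theta_0,\ell/4]$. They yield
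$$\mathbb E\sum_{k=a}^{b-1}\log\frac{f_{k-a}(R/S)}{f_k(R)}\le3M^2-8\sqrt\gamma\,d+\frac{4d^2}{\ell}\le3M^2+1-4\gamma\ell\le-2\gamma\ell.\tag{6}$$
The last step uses $3M^2+1\le G\le\gamma\ell$.

Pick $S$ for which the sum is at most $-\gamma\ell$. Keep the set $V$ on the part of the window below $a$, and use $V\cup S$ on the rest. The total of the $w_k$ falls by at least $\gamma\ell$. One of these two states therefore has cost at least $\gamma$ below the old cost. ∎

**Proof of Theorems 1 and 2.** Take $E_k=\mathrm{Er}^*_k$, so that $u_k=\log(1/h_k)$. Let $\bar u$ be the average of the $u_k$, and put $\Lambda=\max(1,2\bar u)$. The geometric mean of the heights is $e^{-\bar u}\le2e^{-\Lambda/2}$.

For $k\ge J$, inequality (2) gives $E_{k+J}\le2(k+1)\mathrm{OPT}_k/J=2e^{u_k}E_k/J$. So (4) holds with $J=\lceil4e^{200\Lambda}\rceil$. Proposition 1 gives $\log\log L\le Ce^{C\Lambda}$, which proves Theorem 1.

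For Theorem 2, take $J=\tau\lceil300\Lambda+2\rceil$. For $k\geq J$,
$$E_{k+J}\le2(k+1)\mathrm{OPT}_{k+J}\le\tfrac12\,2^{-300\Lambda}e^{u_k}E_k.$$
So (4) holds again, and $\Lambda\ge c(\log\log L)^{1/94}/\tau$. ∎

Appendix F turns this argument into the algorithm of Theorem 3.

## 3 Lower bound

Define the Walsh basis $v_0,\dots,v_{n-1}$ recursively. For $n=1$, let $v_0=1$. Pass from dimension $n$ to $2n$ by setting
$$v'_{2i}=(v_i,v_i)/\sqrt2,\qquad v'_{2i+1}=(v_i,-v_i)/\sqrt2.$$
Let $F_k=\operatorname{span}(v_0,\dots,v_{k-1})$. A set $S$ of size $k$ is *unisolvent* if no nonzero vector of $F_k$ vanishes on it. In that case, exactly one vector $z\in v_k+F_k$ vanishes on $S$.

**Lemma 4.** For every unisolvent set of size $k$, we have $\|z\|^2=2^{s(k)}$.

*Proof.* We use induction on the dimension, the case $n=1$ being clear.

If $k=2i$, then $F'_k=F_i\oplus F_i$. Both halves of $S$ are unisolvent, and $z=(z_1,z_2)/\sqrt2$, where $z_1,z_2$ are their associated vectors. Thus $\|z\|^2=2^{s(i)}=2^{s(k)}$.

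If $k=2i+1$, then $F'_k\supset F_i\oplus F_i$, so no nonzero vector of $F_i$ vanishes on either half of $S$. Each half has at least $i$ elements, so one has exactly $i$ and is unisolvent. Let $z_1$ be its associated vector. Since $v'_{2i+1}\pm v'_{2i}$ equals $(\sqrt2v_i,0)$ or $(0,-\sqrt2v_i)$, we get $z=(\sqrt2z_1,0)$ or $z=(0,-\sqrt2z_1)$. Thus $\|z\|^2=2\cdot2^{s(i)}=2^{s(k)}$. ∎

**Proof of Theorem 4.** Let $A$ have rows $t^iv_i^\top$, and let $t\to0$. Then $\mathrm{OPT}_k=(1+o(1))t^{2k}$.

Fix $S$ of size $k$. Write $A/S=A-A_{:S}X$ and define the linear map $Tv=v-X^\top v_S$. Then
$$\mathrm{Er}_A(S)=\sum_it^{2i}\|Tv_i\|^2.$$
Consider any sequence $t\to0$ along which $\mathrm{Er}_A(S)=O(t^{2k})$. Along it, $Tv\to0$ for every $v\in F_k$. Since $T$ fixes every vector that vanishes on $S$, the set $S$ is unisolvent, and $z=Tz=Tv_k+o(1)$.

By Lemma 4, $\liminf_{t\to0}\mathrm{Er}_A(S)/\mathrm{OPT}_k\ge2^{s(k)}$. There are finitely many sets $S$, so a small enough $t$ works for all of them. Finally, $s(k)$ has average $p-q/2$ over the last $2^q$ ranks, and $k+1\le2^p$. ∎

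## 4 Conclusions and open problems

The factor $k+1$ is optimal at any one rank, but no matrix stays within a constant of it for long. The descents exhibited in [DKM] are forced, whatever the spectrum.

The result has two limitations. First, the constants and the doubly logarithmic rate are far too weak to be visible numerically. Second, a small geometric mean does not imply that most heights are small. We expect both limitations to be removable.

**Conjecture 1.** Every window $I$ of length $L$, for every matrix, satisfies $\frac1L\sum_{k\in I}h_k\le CL^{-c}$.

Theorem 4 shows that the exponent here is at most $2-\log_23$.

## A Additional related works

*Column subset selection.* Earlier improvements on the order of (1) use extra columns [GS] or assumptions on the spectrum or leverage scores [DKM, BBC]. Spectrum-dependent bounds in the spectral norm appear in [CXX]. To our knowledge, no earlier result excludes a family of matrices with $\rho_k\ge c(k+1)$ at all ranks. Section 4.2 of [A+] asks how close $f_k$ is to the largest value of $\mathrm{Er}^*_k$ among matrices with a given spectrum. We do not settle that single-rank question. Theorem 2 shows that, under two-sided exponential decay, no one matrix is nearly tight throughout a long window.

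*Pivoting.* The potential used below and its greedy rule are due to Osinsky [O]. Random pivoting and its analysis are due to Cortinovis and Kressner [CK]. Grigori and Xue [GX] study such sampling in several stages. Their bound multiplies the factors of the stages, whereas Lemma 2 identifies a gain from staging.

*Proof ideas.* Products of errors over consecutive ranks are controlled through determinants in [DPW], and related identities are used in [DG]. The iteration in Proposition 1 is modeled on Roth's density increment argument. Lemma 3 uses the size distribution of a rescaled DPP, following [DKM]. The recursion in Lemma 4 is the one that gives the row weights in Reed–Muller and polar codes.

## B Determinantal point processes and pivoting

A $k$-DPP for $R$ draws a set $T$ of size $k$ with probability $\det K_{TT}/e_k$, where $K=R^\top R$. By the Schur complement formula, for linearly independent columns $U$,
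$$\Pr(U\subseteq T)=\frac{\det K_{UU}\;e_{k-|U|}(R/U)}{e_k(R)}.\tag{7}$$
Conditioned on this event, $T\setminus U$ is a $(k-|U|)$-DPP for $R/U$. A $k$-DPP is strongly Rayleigh, and hence negatively associated [BBL, AOR]. We use only the consequence
$$\Pr(U\subseteq T)\le\prod_{x\in U}\Pr(x\in T).\tag{8}$$

Now let $P$ be a projector of rank $d$. The first $t$ random pivots equal $(x_1,\dots,x_t)$ with probability
$$\frac{\det P_{UU}}{d(d-1)\cdots(d-t+1)},\qquad U=\{x_1,\dots,x_t\}.$$
The pivots are therefore exchangeable. Each has law $\pi$, and each pair has law
$$\tfrac d{d-1}(1-\omega_{xx'}^2)\,\pi_x\pi_{x'}.\tag{9}$$
The successive sampling distributions $\pi^{(t)}$ form a martingale, because $\sum_{x'}P_{xx'}^2=P_{xx}$. For any admissible set of $t<d$ pivots, the inequalities $P^U_{xx}\le P_{xx}$ give
$$\|\pi^{(t)}-\pi\|_1\le2t/d.\tag{10}$$

Let $B$ have rows $b_x$ and satisfy $PB=0$. Define
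$$B^U=B-P_{:U}P_{UU}^{-1}B_{U:},\qquad\Phi(P,B)=(d+1)\|B\|^2.$$
The matrix $B^U$ is characterized by three properties: its rows in $U$ vanish, $P^UB^U=0$, and the columns of $B^U-B$ lie in the range of $P$. Hence pivoting in stages agrees with pivoting all at once, and $\|B^U\|^2=\|B\|^2+\|B^U-B\|^2$. For one pivot,
$$\Phi(P^{\{x\}},B^{\{x\}})=d\|B\|^2+\|b_x\|^2/\pi_x.\tag{11}$$
So $\Phi$ is a supermartingale under random pivoting. It never increases under *greedy pivoting*, which minimizes $\|b_x\|^2/\pi_x$.

Suppose that $P$ projects onto the top $a$ right singular vectors of $R$, and that $B=(I-P)R^\top$. For admissible $S$ of size $a$, we have $(B^S)^\top=R-R_{:S}P_{SS}^{-1}P_{S:}$, so $\mathrm{Er}_R(S)\le\|B^S\|^2$. Completing any admissible $U$ greedily therefore gives a set $S$ with
$$\mathrm{Er}^*_a(R)\le\mathrm{Er}_R(S)\le\Phi(P^U,B^U).\tag{12}$$
The right side depends on $B$ only through $BB^\top$. We may thus take the columns of $B$ to be the right singular vectors of index $i>a$, scaled by $\sqrt{\lambda_i}$.

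## C Proof of Lemma 1

We first show that pivoting cannot create clustering quickly, however the pivots are chosen.

**Lemma 5.** If $U$ is admissible and $d'=d-|U|\ge1$, then $\theta(P^U)\le3(d/d')\,\theta(P)^{1/3}$.

*Proof.* Write $Q=P^U$, and let $\mathcal M=\sum_xP_{xx}(g_x\otimes g_x)(g_x\otimes g_x)^\top$. Then $\|\mathcal M\|^2=d\,\theta(P)$. Compressing $\mathcal M$ by the projector $Q\otimes Q$ cannot increase its norm, so
$$\sum_{x,x'}\frac{Q_{xx'}^4}{P_{xx}P_{x'x'}}\le d\,\theta(P).$$
We must bound $d'\theta(Q)=\sum Q_{xx'}^4/(Q_{xx}Q_{x'x'})$. Terms with zero denominator are omitted in both sums.

For $s>0$, call $x$ small if $Q_{xx}<s(d'/d)P_{xx}$. Each term is at most $Q_{xx'}^2$, so the pairs with a small index contribute at most $2sd'$. The other pairs contribute at most $(d/(sd'))^2d\,\theta(P)$. Take $s=(d/d')\theta(P)^{1/3}$. ∎

For $B\ne0$, define the *imbalance*
$$\eta(P,B)=\sum_x\Big|\frac{\|b_x\|^2}{\|B\|^2}-\pi_x\Big|\in[0,2].$$

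**Lemma 6.** Let $0<\eta_0\le1$ and $d\ge200/\eta_0^2$. If $\eta(P,B)\ge\eta_0$, then $t=\lfloor\eta_0^2d/100\rfloor$ greedy pivots multiply $\Phi$ by at most $1-\eta_0^3/3200$.

*Proof.* Normalize $\|B\|=1$. After a set $U$ of $s\le t$ greedy pivots, $\Phi$ has not increased. Hence $\|B^U-B\|^2\le2s/d\le\eta_0^2/50$.

Radial projection onto the unit ball is a contraction. By Cauchy–Schwarz, the normalized squared row norms have therefore moved by at most $2\|B^U-B\|\le0.3\eta_0$ in $\ell_1$. Together with (10), this keeps the imbalance at least $\eta_0/2$.

At each step, some $x$ with $\pi_x>0$ thus satisfies $\|b_x\|^2\le(1-\eta_0/4)\pi_x\|B\|^2$ for the current pair. By (11), the step multiplies $\Phi$ by at most $1-\eta_0/(8d)$. There are at least $\eta_0^2d/200$ steps, and $e^{-\eta_0^3/1600}\le1-\eta_0^3/3200$. ∎

The next lemma is the main step. When clustering is low, random pivots create imbalance, which greedy pivots then exploit.

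**Lemma 7.** Let $\kappa=10^{-58}j^{-18}$. Let $B=[B_1,B_2]\ne0$ satisfy $PB=0$, where $B_1$ has at most $j$ columns and $\|B_1\|\ge\|B_2\|$. If $\theta(P)\le\kappa$, there is a random admissible set $U$ with $|U|\le d/2$ and
$$\mathbb E\,\Phi(P^U,B^U)\le(1-2\kappa)\Phi(P,B).$$

*Proof.* Normalize $\|B\|=1$ and put $\epsilon_0=10^{-9}j^{-3}$, so that $\kappa=\epsilon_0^6/10^4$. Note that $d\ge1/\theta(P)\ge1/\kappa$. If $\eta(P,B)\ge\epsilon_0^2$, Lemma 6 proves the claim. Assume otherwise.

Draw $t=\lfloor\epsilon_0d\rfloor$ random pivots $U=\{x_1,\dots,x_t\}$, and put $\epsilon=t/d\in[\epsilon_0/2,\epsilon_0]$. We will show that $\eta'=\eta(P^U,B^U)$ has mean at least $3\epsilon_0$.

*Linearizing the update.* For a matrix $Z$ with rows $z_x$, put $\zeta_x=z_x/\sqrt{\pi_x}$ on the support of $\pi$. Define
$$\beta(Z)=\mathbb E_{x\sim\pi}\|\zeta_x\|^2\le\|Z\|^2,\qquad H(Z)=d^{-1/2}\sum_{l\le t}g_{x_l}\zeta_{x_l}^\top.$$
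For independent $x,x'\sim\pi$, we have $\mathbb E\,\omega_{xx'}\langle\zeta_x,\zeta_{x'}\rangle=\|PZ\|^2/d$. Also $\mathbb E\,\omega_{xx'}^3\langle\zeta_x,\zeta_{x'}\rangle\ge0$, by the Schur product theorem. Hence (9) gives
$$\mathbb E\|H(Z)\|^2\le\epsilon\beta(Z)+\epsilon^2\|PZ\|^2\le\|Z\|^2.\tag{13}$$

Let $D=B-B^U$ and $\beta=\beta(B)$. Zeroing the rows of $B$ outside the support of $\pi$ changes neither $D$ nor the relation $PB=0$. The supermartingale property for that matrix gives
$$\mathbb E\|D\|^2\le\frac{\beta t}{d+1-t}\le\epsilon\beta+2\epsilon^2\le2\epsilon.$$
Moreover, $\langle D,H(B)\rangle=\sum_l\|b_{x_l}\|^2/P_{x_lx_l}$ has mean $\epsilon\beta$. Combining these facts with (13) and $PB=0$, we obtain
$$\mathbb E\|D-H(B)\|^2\le2\epsilon^2.\tag{14}$$

Choose unit vectors $y_x$ with $b_x=\|b_x\|y_x$, and let $\hat B$ have rows $\hat b_x=\sqrt{\pi_x}\,y_x$. Then $\|\hat B\|=1$ and $\|B-\hat B\|^2\le\eta(P,B)\le\epsilon_0^2$. Row $x$ of $H(\hat B)$ is $\sqrt{\pi_x}\sum_l\omega_{xx_l}y_{x_l}$.

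Expanding $\|b_x-D_x\|^2$ and using (10), we get
$$2\sum_x|\langle b_x,D_x\rangle|\le\eta'+\eta(P,B)+2\|D\|^2+2\epsilon.$$
By Cauchy–Schwarz, (13) and (14),
$$\mathbb E\sum_x\big|\langle b_x,D_x\rangle-\langle\hat b_x,H(\hat B)_x\rangle\big|\le\sqrt2\,\epsilon+2\epsilon_0\le4\epsilon_0.$$
Put $\psi_x(x')=\omega_{xx'}\langle y_x,y_{x'}\rangle$, and let $x\sim\pi$ be independent of the pivots. The last two displays give
$$\mathbb E\eta'\ge2\,\mathbb E\Big|\sum_{l\le t}\psi_x(x_l)\Big|-15\epsilon_0.\tag{15}$$

*The linear term fluctuates.* Extend the sample to $2t$ random pivots, and let
$$W=\sum_{l\le t}\big(\psi_x(x_l)-\psi_x(x_{t+l})\big)^2.$$
Swapping $x_l$ with $x_{t+l}$ preserves the law. The triangle inequality and Khintchine's inequality therefore bound the first term of (15) from below by $\mathbb E\sqrt W/\sqrt3$.

For independent $x,x'\sim\pi$, we have $\mathbb E\,\psi_x(x')^2=\|\Sigma\|^2$, where $\Sigma=\mathbb E(g_x\otimes y_x)(g_x\otimes y_x)^\top$. Compress $\Sigma$ to the tensor product of the range of $P$ with the coordinates of the first block. This space has dimension at most $dj$, and the compression has trace $\|\hat B_1\|^2\ge1/4$. Hence
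$$\mathbb E\,\psi_x(x')^2\ge\frac1{16dj}.$$
The kernel $\omega^2$ is positive semidefinite, so (9) gives
$$\mathbb E\,\psi_x(x_1)\psi_x(x_2)\le2\,\mathbb E_x\big(\mathbb E_{x'}\psi_x(x')\big)^2\le\frac{2\|P\hat B\|^2}{d^2}\le\frac2{d^2}.$$
Since $d\ge64j$, it follows that $\mathbb EW\ge\epsilon/(16j)$.

On the other hand, $W\le2\sum_{l\le2t}\omega_{xx_l}^2$. By (9) and $\theta(P)\le\epsilon$,
$$\mathbb EW^2\le4\big(2\epsilon\,\theta(P)+4\epsilon^2\big)\le24\epsilon^2.$$
Hölder's inequality gives $\mathbb E\sqrt W\ge(\mathbb EW)^{3/2}(\mathbb EW^2)^{-1/2}$. Substituting in (15),
$$\mathbb E\eta'\ge\frac{\sqrt{\epsilon_0}}{800\,j^{3/2}}-15\epsilon_0\ge3\epsilon_0.$$

*Collecting the gain.* Since $\eta'\le2$, the event $\eta'\ge\epsilon_0$ has probability at least $\epsilon_0$. On this event, append the greedy pivots of Lemma 6 with $\eta_0=\epsilon_0$.

After the random pivots, the potential is always at least $\Phi(P,B)/2$, and its mean is at most $\Phi(P,B)$. The final mean is therefore at most $(1-\epsilon_0^4/6400)\Phi(P,B)$. We used at most $\epsilon_0d+d/100\le d/2$ pivots. ∎

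We now iterate Lemma 7 while keeping the second block under control. Put
$$T=\lceil\kappa^{-1}\log(2G)\rceil,\qquad\theta_0=(\kappa2^{-T}/3)^3.$$
This $\theta_0$ satisfies the bounds stated in Lemma 1.

**Lemma 8.** Let $B=[B_1,B_2]$ satisfy $PB=0$, where $B_1$ has at most $j$ columns. Suppose that for some $\Phi_0>0$,
$$\Phi(P,B_1)\le\Phi_0,\qquad\Phi(P,B_2)\le\Phi_0/G^2,\qquad\theta(P)\le\theta_0.$$
Then some admissible $U$ has $\Phi(P^U,B^U)\le5\Phi_0/G$.

*Proof.* Normalize $\Phi_0=1$. For the current pair, write $u=\Phi(P,B_1)$ and $v=\Phi(P,B_2)+G^{-2}$. Initially $uv\le2G^{-2}$.

While $u>1/G$, apply Lemma 7 to $[B_1/\sqrt u,\ B_2/\sqrt v]$, and select an outcome that multiplies its potential by at most $1-\kappa$. The new values satisfy $u'/u+v'/v\le2-\kappa$. Therefore
$$u'v'\le e^{-\kappa}uv,\qquad v'\le2v.$$
Each round at most halves the rank. By Lemma 5, the clustering during the first $T$ rounds is at most $3\cdot2^T\theta_0^{1/3}=\kappa$, so Lemma 7 does apply.

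While $u>1/G$, we have $uv>G^{-3}$, so the process stops within $T$ rounds. Before the last round, $v\le2G^{-2}/u<2/G$. At the end, therefore, $u\le1/G$ and $v\le4/G$. These bounds also hold if no round is needed. ∎

**Proof of Lemma 1.** Let $B_1$ consist of the scaled right singular vectors of index $a+1,\dots,a+j$, and let $B_2$ consist of the later ones. Put $\Phi_0=8(a+1)\mathrm{OPT}_a$.

By the supermartingale property and Markov's inequality, with probability at least $3/4$ we have both $\Phi(P^U,B_1^U)\le\Phi_0$ and $\Phi(P^U,B_2^U)\le\Phi_0/G^2$. If any such outcome had $\theta(P^U)\le\theta_0$, then Lemma 8 and (12) would give $\mathrm{Er}^*_a\le40(a+1)\mathrm{OPT}_a/G$. This contradicts the hypothesis. ∎

## D Proof of Lemma 2

Clustering keeps the pivots far from independent.

**Lemma 9.** Let $P$ have rank $d\ge8/\theta_0$ and satisfy $\theta(P)\ge\theta_0$. Let $\mu$ be the law of its full sequence of random pivots. Then, for every distribution $q$ on $[n]$,
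$$\mathrm{KL}(\mu\,\|\,q^{\otimes d})\ge2^{-14}\theta_0^6\,d.$$

*Proof.* Take $t=\lfloor\theta_0d/4\rfloor\ge\theta_0d/8$. For $x$ in the support of $\pi$, let $Z_x$ count the indices $l\le t$ with $\omega_{xx_l}^2\ge\theta_0/2$. Put
$$m_x=d\,\mathbb E_{x'}\big[\omega_{xx'}^2\mathbf 1\{\omega_{xx'}^2\ge\theta_0/2\}\big]\in[0,1].$$
The definition of clustering gives $\mathbb E_xm_x\ge\theta_0/2$. Also $\mathbb EZ_x\ge\theta_0m_x/8$, and (9) gives $\mathbb EZ_x^2\le\mathbb EZ_x+(\mathbb EZ_x)^2$. By the second moment inequality,
$$\Pr(Z_x\ge1)\ge\frac{\mathbb EZ_x}{1+\mathbb EZ_x}\ge\frac{\theta_0m_x}{16}.$$

If $Z_x\ge1$, a single one of the pivots already multiplies $P_{xx}$ by at most $1-\theta_0/2$. In that case,
$$\frac{\pi^{(t)}_x}{\pi_x}\le\frac{1-\theta_0/2}{1-\theta_0/4}\le1-\frac{\theta_0}4.$$
Thus $\mathbb E\,\mathrm{TV}(\pi^{(t)},\pi)\ge\theta_0^3/128$. By the martingale property, the same bound holds at every time $s$ with $t\le s<d$.

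The chain rule, the identity $\mathbb E\pi^{(s)}=\pi$ and Pinsker's inequality now give
$$\mathrm{KL}(\mu\|q^{\otimes d})=\sum_{s<d}\mathbb E\,\mathrm{KL}(\pi^{(s)}\|q)\ge\sum_{s<d}\mathbb E\,\mathrm{KL}(\pi^{(s)}\|\pi)\ge2(d-t)\frac{\theta_0^6}{128^2}.$$
Since $t\le d/4$, the claim follows. ∎

**Proof of Lemma 2.** Let $\mu$ be the law of the ordered sample $S$. Let $\nu$ be the law of the first $a$ entries of a uniformly ordered $b$-DPP for $R$. With $K=R^\top R$, Cauchy–Binet and (7) give
$$\mu(S)=\frac{\det P_{SS}}{a!}\le\frac{e^{\Delta_a}\det K_{SS}}{a!\,e_a},\qquad\nu(S)=\frac{(b-a)!\,\det K_{SS}\;e_{b-a}(R/S)}{b!\,e_b}.$$
Products of consecutive $f_k$ telescope, so
$$\prod_{k=a}^{b-1}\frac{f_{k-a}(R/S)}{f_k(R)}=\frac{(b-a)!\,e_{b-a}(R/S)\;a!\,e_a}{b!\,e_b}\le e^{\Delta_a}\frac{\nu(S)}{\mu(S)}.$$
The expectation in Lemma 2 is therefore at most $\Delta_a-\mathrm{KL}(\mu\|\nu)$.

Condition both laws on the first $a-d$ entries $U$. Under $\mu$, the remaining entries are random pivots for $P^U$. Under $\nu$, they are the first $d$ entries of a uniformly ordered $p$-DPP for $R/U$, where $p=b-a+d\ge2d$. Let $q$ be the law of one such entry. By (8),
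$$\nu(\cdot\mid U)\le q^{\otimes d}\prod_{i<d}(1-i/p)^{-1}\le e^{d^2/(b-a)}q^{\otimes d}.$$
By the chain rule and Lemma 9,
$$\mathrm{KL}(\mu\|\nu)\ge\mathbb E\,\mathrm{KL}\big(\mu(\cdot\mid U)\,\|\,\nu(\cdot\mid U)\big)\ge\tfrac12\cdot2^{-14}\theta_0^6\,d-\frac{d^2}{b-a}.\qquad∎$$

## E Proof of Lemma 3

Let $k$ be regular. Let $Z$ be a sum of independent Bernoulli variables with means $p_i=\lambda_i/(\lambda_i+r_k)$. Then $\Pr(Z=i)$ is proportional to $e_ir_k^{-i}$, so
$$\Pr(Z=i+1)=(r_i/r_k)\Pr(Z=i).$$
The $r_i$ are nonincreasing by Newton's inequalities. Regularity therefore gives $\Pr(Z=k\pm(J+s))\le2^{-s}$ for each sign and each $s\ge0$. Since $2\sum_ss^22^{-s}=12$,
$$\mathbb E(Z-k)^2\le(J+\sqrt{12})^2\le20J^2.$$
In particular, $\sum_ip_i(1-p_i)\le20J^2$ and $|\mathbb EZ-k|\le5J$.

Let $z$ be the number of eigenvalues exceeding $r_k$. Then $|\mathbb EZ-z|\le\sum_i\min(p_i,1-p_i)\le40J^2$, so $|z-k|\le M$. Also $\min(\lambda_i/r_k,\,r_k/\lambda_i)\le4p_i(1-p_i)$. Hence
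$$\sum_{i>k+M}\frac{\lambda_i}{r_k}+\sum_{i\le k-M}\frac{r_k}{\lambda_i}\le M.\tag{16}$$
This proves part 1.

For part 2, apply (16) with $k=a-M-1$. It gives $\lambda_a\le Mr_k$, and then $\sum_{i<a-2M}\lambda_a/\lambda_i\le M^2$. With $k=a+M$, it gives $r_k\le M\lambda_a$, and then $\sum_{i>a+2M}\lambda_i/\lambda_a\le M^2$. At most $4M+1$ terms remain in (3), each at most one. So $\Delta_a\le2M^2+4M+1\le3M^2$. ∎

## F Proof of Theorem 3

For any $R$, a set of size $k$ with error at most $f_k(R)$ can be found by conditional expectations [DR]. Indeed, $f_k(R)$ is a weighted average of the numbers $f_{k-1}(R/\{x\})$ over the nonzero columns $x$.

Start with such sets $S_k$ for $A$, and put $E_k=\mathrm{Er}_A(S_k)/2$. Define $u_k$ as in Proposition 1, and take $\Lambda=\max(1,2\bar u)$ and $J=\lceil4e^{200\Lambda}\rceil$. Since $E_k\le f_k(A)$, we have $u_k\geq0$, and (4) holds as in the proof of Theorem 1.

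Let $\gamma$ be as in Proposition 1. If $L\le4^{\Lambda/\gamma}\gamma^{-2}$, stop. The current sets then satisfy the required bound, with $C$ doubled.

Otherwise, we will find a rank $k$ and a set of size $k$ with error below $E_k$. We replace $S_k$ by this set and restart. Each error can be halved at most $\log_2n$ times, so there are at most $L\log_2n$ restarts.

To find the set, run the iteration of Proposition 1. Since we did not stop, $1/\gamma$, $1/\kappa$ and $T$ are all $O(\log L)$. The hypothesis $E_k\le\mathrm{Er}^*_k$ was used in only two places.

The first was the inequality $f_{k-|V|}(A/V)\ge E_k$. We test it in every state. If it fails, conditional expectations produce the desired set.

The second was the appeal to Lemma 1. In its place, repeatedly sample the pivots $S$ until one of the following events occurs.

1. The pair after $a-d$ pivots satisfies the hypotheses of Lemma 8, with $\Phi_0=8(a+1)\mathrm{OPT}_a$. Run that lemma and complete the set greedily. By the lower bound on $E_a$ in (5), the resulting error is below $E_a$. Each round of Lemma 8 takes an expected $O(1/\kappa)$ trials, by Lemma 7 and Markov's inequality.
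2. The sum in (6) is at most $-\gamma\ell$. Move to the next state.

Suppose the first event has probability below $1/4$. The Markov bounds in the proof of Lemma 1 then give $\Pr(\theta(P^U)>\theta_0)\ge1/2$, so Lemma 2 yields (6). Each summand there is at least $-\log n$, by (2) and $f_{k-a}(R/S)\ge\mathrm{OPT}_k(R)$. Hence the second event has probability at least $\gamma/\log n$.

Each state therefore takes an expected polynomial number of trials. The cost cannot fall by $\gamma$ more than $\Lambda/\gamma$ times, and the window remains long enough for all these steps. So the iteration ends by finding the desired set. ∎
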